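\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\LU}{\textsc{Learn-Utility}}
\newcommand{\LV}{\textsc{LearnValue}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hx}{\widehat{x}}

\title{A Short Analysis of Learning Buyer Behavior\\ under Realistic Pricing Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Saharoy and Tulabandhula on learning a buyer's utility from purchases made at restricted prices. The main observation is that an ellipsoid update is a convex combination of inverse shape matrices, which makes the analysis of eigenvalue perturbations unnecessary. As printed, the theorem fails for some parameter values. After correcting two constants in the algorithm, we prove it on its whole parameter range with the original bounds.
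\end{abstract}

\section{Introduction}

A seller can find out what a buyer values by changing prices and watching what is bought. How much can she find out when each price must stay in a prescribed interval? Saharoy and Tulabandhula \cite{ST} address this question with an algorithm called \LU. Its inner loop estimates the value of a bundle by gradient descent on prices. Its outer loop uses these estimates to cut an ellipsoid that contains the unknown parameter. Their main result \cite[Theorem~10]{ST} states that, with $n$ items, $20n^2\ln(20R_a(n+1)/\epsilon)$ rounds determine the value of every feasible bundle to within $\epsilon$, where $R_a$ is the initial radius of uncertainty.

We prove this result with one estimate for each loop. Apart from basic convexity and linear algebra, we quote only the formula for the ellipsoid update.

\subsubsection*{Our Technical Contribution}
\begin{enumerate}
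\item After a cut, the inverse shape matrix is a convex combination of its previous value and a bounded rank-one matrix. Every ellipsoid therefore contains a ball of radius $\epsilon/(4n)$, and this bounds the number of rounds (Theorem~\ref{thm:cuts}).

\item We bound the error of the inner loop by comparing its prices with a single corner of the price box (Theorem~\ref{thm:value}). This needs no strong duality, minimax theorem, differentiability of the dual function, or bounds on polynomial roots.

\item The printed algorithm can run forever, and it can discard the true parameter (Section~\ref{sec:examples}). We shift one threshold to repair the first defect. We reduce one coefficient to repair the second, and only when all bundles have norm below $1/50$. The same proof covers the unmodified algorithm on a smaller range of parameters (Theorem~\ref{thm:main}).
\end{enumerate}

\subsubsection*{Comparison With Previous Work}
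The plan of playing a shrinking volume against a lower bound on the shortest axis is due to Cohen, Lobel and Paes Leme \cite{CLP}. They control that axis by two lemmas, proved through the characteristic polynomial of a rank-one perturbation. One limits the loss in a step, and the other rules out any loss once the axis is short. These lemmas are imported without proof in \cite{ST}. We keep the plan and replace both lemmas by identity~\eqref{eq:convex}, which treats central and shallow cuts together. The inverse form of the update is classical, as is the view of the new ellipsoid as a combination of quadratic inequalities \cite{BGT,BT}. What we add is its use to bound the shortest axis. Later potential arguments for contextual search \cite{LPS,CFG} concern other algorithms and do not bound the number of L\"owner--John updates.

Running gradient descent on the dual function, with purchases supplying the gradients, comes from Roth, Ullman and Wu \cite{RUW}. In \cite{ST} the loss from restricting prices is bounded using Sion's theorem, Descartes' rule of signs and Cauchy's root bound, and the convergence of the descent is sketched separately. We do both at once with the usual telescoping inequality for projected gradient steps \cite{Z}. Averaging best responses in place of invoking a minimax theorem is an idea of Freund and Schapire \cite{FS}.

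\section{Realistic Prices}

\begin{definition}[\cite{ST}]
Given $p^0,\Delta\in\mathbb{R}^n_+$, the realistic prices form the box
\[
\cP=\{p\in\mathbb{R}^n_+ : |p_i-p^0_i|\le\Delta_i\text{ for all }i\}.
\]
\end{definition}

Put $\overline L=\min_i(p^0_i+\Delta_i)>0$ and $\underline L=\max_i|p^0_i-\Delta_i|$. Unmarked norms are Euclidean. The box fits in a ball of radius $R$, so its center $p_1$ satisfies $\|q-p_1\|\le R$ for all $q\in\cP$. Every descent starts at $p_1$.

\section{Buyer Model}

The feasible bundles form a known nonempty compact convex set $C\subseteq[0,1]^n$, on which $\|x\|_1\le\gamma_1$ and $\|x\|\le\gamma_2$. As in the main theorem of \cite{ST}, the utility is $U(x)=a^{*\top}x$, with $a^*\in\mathbb{R}^n_+$ unknown. In one interaction the seller posts $p\in\cP$ and observes
\[
x^*(p)=\arg\max_{x\in C}\,\{U'(x)-p^\top x\},
\qquad U'(x)=U(x)+\frac4\mu\sum_{i=1}^n\sqrt{x_i}.
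\]
The square roots break ties. The seller knows bounds $\mu_1\le\mu\le\mu_2$ and a ball $E_0$ of radius $R_a$ containing $a^*$.

\medskip\noindent\textbf{Assumptions:}
The analysis in \cite{ST} relies on three assumptions that its main theorem does not repeat. We use them in the following explicit form.
\begin{itemize}
\item[(A1)] There are $\lambda>0$ and $0<\beta<1$ with $U(x\vee y)-U(x)\le\lambda\|(x\vee y)-x\|^\beta$ for all $x,y\in C$, where $\vee$ is the coordinatewise maximum. H\"older continuity is stated on $C$ in \cite{ST}, but the proof of Lemma~3 there applies it to these pairs. Section~\ref{sec:examples} shows that the condition on $C$ alone is not enough.
\item[(A2)] The number $\max_{x\in C}\{U'(x)-p_1^\top x\}$ is known. This is the hypothesis on $g(p_1)$ in \cite[Theorem~5]{ST}.
\item[(A3)] $\mu_1\ge\max\{1,16n/\tau\}$, with $\tau$ as below. Thus the tie-breaking term is at most $\tau/4$. In \cite[Section~3.2]{ST}, $\mu_1$ is taken so large that this term is neglected against $\tau$.
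\end{itemize}
The error budget and the length of the inner loop are those of \cite{ST}:
\begin{equation}\label{eq:tau}
\tau=\max\left\{\lambda\Big(\frac{2\underline L\gamma_1}{\overline L}\Big)^{\beta},\
\lambda^{\frac1{1-\beta}}\Big(\frac2{\overline L}\Big)^{\frac\beta{1-\beta}}\right\}+\underline L\gamma_1,
\qquad T=\frac{50\gamma_2\mu_2}{\tau-R^2\gamma_2}.
\end{equation}
We round $T$ up if it is not an integer. We take $\tau>R^2\gamma_2$, since at equality $T$ is infinite and no bound is asserted.

\subsection{The Learning Algorithm}

\noindent\textbf{Overview:}
We write the two procedures of \cite{ST} with a coefficient $m$ and a threshold shift $h$. The printed versions have $m=\mu_2$ and $h=0$. We take
\begin{equation}\label{eq:constants}
m=\mu_2\min\{1,50\gamma_2\},\qquad h=\tau .
\end{equation}

\noindent\textbf{Estimating the value of a bundle:}
Fix a target $\hx\in C$ and let
\[
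\cL(x,p)=U'(x)+p^\top(\hx-x),\qquad g(p)=\max_{x\in C}\cL(x,p)=\cL(x^*(p),p).
\]
The seller knows $g(p_1)$ by (A2). She follows the changes in $g$ through a standard estimate.

\begin{lemma}\label{lem:step}
If $y=x^*(p)$, then $0\le g(p+d)-g(p)-(\hx-y)^\top d\le\frac m2\|d\|^2$ for every $d\in\mathbb{R}^n$.
\end{lemma}

\begin{proof}
We have $\cL(x,p+d)-(\hx-y)^\top d=\cL(x,p)+d^\top(y-x)$. Taking $x=y$ gives the lower bound. For $0<u\le\min\{1,\gamma_2\}$, the second derivative of $4\sqrt u/\mu$ is $-1/(\mu u^{3/2})\le-1/m$. So $\cL(\cdot,p)$ is $(1/m)$-strongly concave on $C$, with maximizer $y$. Hence, for all $x\in C$,
\[
\cL(x,p)+d^\top(y-x)\le g(p)-\frac{\|y-x\|^2}{2m}+d^\top(y-x)\le g(p)+\frac m2\|d\|^2.\qedhere
\]
\end{proof}

\begin{algorithm}[ht]
\caption{$\LV(\hx)$}
\begin{algorithmic}[1]
\For{$k=1,\dots,T$}
\State Post $p_k$, observe $y_k=x^*(p_k)$, and put $v_k=\hx-y_k$.
\State Put $\eta_k=1/(T\|v_k\|)$. (If $v_k=0$, put $\eta_k=1/(T\gamma_2)$; the price will not move.)
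\State Let $p_{k+1}$ be the projection of $p_k-\eta_kv_k$ onto $\cP$, and put $d_k=p_{k+1}-p_k$.
\EndFor
\State \Return $\tilde g=g(p_1)+\sum_{k<T}\big(v_k^\top d_k+\frac m2\|d_k\|^2\big)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Supporting Result]\label{thm:value}
For every $\hx\in C$, the output of $\LV(\hx)$ satisfies $U(\hx)\le\tilde g\le U(\hx)+2\tau$.
\end{theorem}

\begin{proof}
Summing the upper bound of Lemma~\ref{lem:step} gives $\tilde g\ge g(p_T)\ge\cL(\hx,p_T)\ge U(\hx)$. A projected step satisfies $v_k^\top d_k\le0$ and $\|d_k\|\le1/T$. So the lower bound of the lemma gives, for each $j\le T$,
\begin{equation}\label{eq:each}
\tilde g\le g(p_1)+\sum_{k<j}v_k^\top d_k+\frac m{2T}\le g(p_j)+\frac m{2T}.
\end{equation}

Let $q\in\cP$. Projection does not increase the distance to $q$, so
\[
2\eta_k\big(g(p_k)-\cL(y_k,q)\big)=2\eta_kv_k^\top(p_k-q)\le\|p_k-q\|^2-\|p_{k+1}-q\|^2+T^{-2}.
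\]
Since $\hx^\top y_k\ge0$, we have $\|v_k\|\le\sqrt2\gamma_2$, and therefore $2\sum_k\eta_k\ge\sqrt2/\gamma_2$. Let $\bar y\in C$ be the average of the $y_k$ with weights proportional to $\eta_k$. Summing over $k$, and using \eqref{eq:each} and the concavity of $\cL(\cdot,q)$, we get
\begin{equation}\label{eq:average}
\tilde g\le\cL(\bar y,q)+\frac{R^2\gamma_2}{\sqrt2}+\frac{\sqrt2\gamma_2+m}{2T}\le\cL(\bar y,q)+\frac34\tau .
\end{equation}
For the last step, note that $\sqrt2\gamma_2+m\le52\gamma_2\mu_2$, so the two fractions are at most $\frac34R^2\gamma_2$ and $\frac34(\tau-R^2\gamma_2)$.

Now let $q$ be the corner of $\cP$ with the highest price where $\bar y_i>\hx_i$ and the lowest price elsewhere. With $r=\|(\hx\vee\bar y)-\hx\|$, we have $q^\top(\hx-\bar y)\le\underline L\gamma_1-\overline Lr$, because the $\ell_1$ norm dominates the $\ell_2$ norm. Monotonicity of $U$, (A1) and (A3) then give
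\[
\cL(\bar y,q)\le U(\hx)+\frac\tau4+\underline L\gamma_1+(\lambda r^\beta-\overline Lr).
\]
The term in parentheses is positive only if $r<(\lambda/\overline L)^{1/(1-\beta)}$. It is therefore at most $\lambda(\lambda/\overline L)^{\beta/(1-\beta)}$, which is at most $\tau-\underline L\gamma_1$ by \eqref{eq:tau}. Thus $\cL(\bar y,q)\le U(\hx)+\frac54\tau$, and \eqref{eq:average} finishes the proof.
\end{proof}

\noindent\textbf{Cutting the uncertainty set:}
For positive definite $A$, write $E(A,c)=\{a:(a-c)^\top A^{-1}(a-c)\le1\}$. On this ellipsoid, $x^\top a$ ranges over an interval of length $2\sqrt{x^\top Ax}$ centered at $x^\top c$. The ball $E_0$ has matrix $R_a^2I$.\footnote{The pseudocode in \cite{ST} writes $R_aI$, but Theorem~9 there defines $R_a$ as the radius. We follow the definition.} We suppose that $E_0$ does not already pass the stopping test of Algorithm~\ref{alg:outer}, as otherwise no interaction is needed.

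\begin{algorithm}[ht]
\caption{$\LU(\epsilon)$}\label{alg:outer}
\begin{algorithmic}[1]
\State $E(A,c)\gets E_0$.
\While{$\max_{x\in C}2\sqrt{x^\top Ax}>\epsilon$}
\State Take a maximizer $x$. Put $\tilde g=\LV(x)$ and $\delta=2\tau+\frac4{\mu_1}\sum_i\sqrt{x_i}$.
\State \textbf{if} $\tilde g\le x^\top c+h$ \textbf{then} $H\gets\{a:x^\top(a-c)\le h\}$
\State \textbf{else} $H\gets\{a:-x^\top(a-c)\le\delta-h\}$.
\State Replace $E(A,c)$ by the L\"owner--John ellipsoid of $E(A,c)\cap H$.
\EndWhile
\State \Return $E(A,c)$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

The L\"owner--John ellipsoid of a set is the ellipsoid of least volume containing it. We use the following formula \cite[Section~3.1]{GLS}. Let $n\ge2$, $w=\sqrt{x^\top Ax}>0$, $b=Ax/w$ and $0\le\alpha<1/n$. The L\"owner--John ellipsoid of $E(A,c)\cap\{a:x^\top(a-c)\le\alpha w\}$ is $E(A',c')$, where
\begin{equation}\label{eq:update}
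c'=c-\frac{1-n\alpha}{n+1}\,b,\quad A'=s(A-\sigma bb^\top),\quad
s=\frac{n^2(1-\alpha^2)}{n^2-1},\quad\sigma=\frac{2(1-n\alpha)}{(n+1)(1-\alpha)}.
\end{equation}
For $n=1$ it is the remaining interval, so $A'=(1+\alpha)^2A/4$. We call this update a \emph{cut} with normal $x$ and offset $\alpha w$.

\begin{theorem}\label{thm:cuts}
Let $0\le\theta<1$. Starting from a ball of radius $R_a$, make $k\ge1$ cuts. Suppose that each has offset in $[0,\theta\epsilon/(2n)]$, and that its normal satisfies $\|x\|^2\le n$ and $2\sqrt{x^\top Ax}>\epsilon$ for the current matrix $A$. Then
\[
k\le\frac{2n^2}{(1-\theta)^2}\ln\frac{4nR_a}\epsilon .
\]
\end{theorem}

\begin{proof}
Every cut has $w>\epsilon/2$ and hence $n\alpha\le\theta$. It suffices to show that the final matrix $A_k$ satisfies
\begin{equation}\label{eq:det}
\Big(\frac\epsilon{4n}\Big)^{2n}\le\det A_k\le R_a^{2n}\,e^{-k(1-\theta)^2/n}.
\end{equation}
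For $n=1$ this follows from $\epsilon^2/16<A/4\le A'\le e^{-(1-\theta)}A$. Let $n\ge2$, and note that
\[
s-1=\frac{1-n^2\alpha^2}{n^2-1}>0,\qquad 1-\sigma=\frac{(n-1)(1+\alpha)}{(n+1)(1-\alpha)}.
\]
The inverse of $A-\sigma bb^\top$ is $A^{-1}+\frac\sigma{1-\sigma}xx^\top/w^2$. Therefore
\begin{equation}\label{eq:convex}
(A')^{-1}=\frac1s\,A^{-1}+\Big(1-\frac1s\Big)\,\frac{2(n+1)}{(1+\alpha)(1+n\alpha)}\,\frac{xx^\top}{w^2}.
\end{equation}
This is a convex combination of $A^{-1}$ and a matrix of operator norm at most $4n\|x\|^2/w^2\le(4n/\epsilon)^2$. The initial inverse $R_a^{-2}I$ obeys the same bound, because the first cut has $\epsilon/2<w\le R_a\sqrt n$. Hence every inverse obeys it, which proves the left half of \eqref{eq:det}.

The right half is the usual volume estimate. A cut changes $\ln\det A$ by $f(\alpha)=n\ln s+\ln(1-\sigma)$. We have $f(1/n)=0$ and $f'(\alpha)=2(1-n\alpha)/(1-\alpha^2)\ge2(1-n\alpha)$ on $[0,1/n]$. Integration gives $f(\alpha)\le-(1-n\alpha)^2/n\le-(1-\theta)^2/n$.
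\end{proof}

\begin{theorem}[Main Result]\label{thm:main}
Assume (A1)--(A3) and $R^2\gamma_2<\tau\le\epsilon/(4n)$. Then \LU, with the constants \eqref{eq:constants}, stops after at most $t\cdot T$ interactions, where $T$ is given by \eqref{eq:tau} and
\[
t=20n^2\ln\frac{20R_a(n+1)}\epsilon .
\]
Its output satisfies $a^*\in E(A,c)$ and $\max_{x\in C}2\sqrt{x^\top Ax}\le\epsilon$. The same holds with the printed constants $m=\mu_2$ and $h=0$ if, in addition, $\gamma_2\ge1/50$ and $\tau\le\epsilon/(7n)$.
\end{theorem}

\begin{proof}
In both cases $m$ has the value in \eqref{eq:constants}. So Theorem~\ref{thm:value} gives $\tilde g-\delta\le x^\top a^*\le\tilde g$ in each round. Either branch then has $a^*\in H$, and $a^*$ stays in the ellipsoid.

The offsets are $h$ and $\delta-h$, and $2\tau\le\delta\le9\tau/4$ by (A3). They lie in $[0,5\tau/4]$ when $h=\tau$, and in $[0,9\tau/4]$ when $h=0$. In both cases they are at most $\epsilon/(3n)$. Theorem~\ref{thm:cuts} with $\theta=2/3$ bounds the number of rounds by $18n^2\ln(4nR_a/\epsilon)\le t$. Each round uses $T$ interactions, and the bound on the width is the stopping test.
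\end{proof}

If $C$ contains the unit vectors $e_1,\dots,e_n$, taking $x=e_i$ gives $\|a^*-c\|_\infty\le\epsilon/2$, which is the conclusion of \cite[Corollary~11]{ST}. The proof also covers continuous, concave, nondecreasing utilities $U(x)=a^{*\top}\phi(x)$ satisfying (A1), where $\phi:[0,1]^n\to[0,1]^n$ is known. Indeed, Theorem~\ref{thm:value} never uses linearity, and one only has to replace $x$ by $\phi(x)$ in the widths, thresholds and normals.

\subsection{Why the Corrections Are Needed}\label{sec:examples}

These examples play no part in the proof. In the first two, take
\[
n=2,\quad L=2^{-8},\quad\cP=[0,L]^2,\quad\lambda=L/4,\quad\beta=6/7,\quad\gamma_1=\gamma_2=1,\quad\epsilon=8L^2,
\]
and let $\mu=\mu_1=\mu_2$ be any sufficiently large number. Then $R^2=L^2/2$ and $\tau=L^2=\epsilon/(4n)$.

\medskip\noindent\textbf{With $h=0$ the algorithm can run forever:}
Let $C$ be the segment from $0$ to $e_1$, or just the point $e_1$. Let $a^*=\lambda e_1$, and let $E_0$ be the ball of radius $\lambda$ about the origin. The target is always $e_1$. Initially $e_1^\top c+w=\lambda$ and $w>2\delta$. While these two relations hold, $\tilde g\ge\lambda>e_1^\top c$, so the second branch is taken. By \eqref{eq:update}, $e_1^\top c$ rises by $(w-2\delta)/3$ and $w$ falls by the same amount, so both relations persist. Thus $2w>4\delta\ge\epsilon$ in every round. This remains true if the tie-breaking term is dropped from $\delta$.

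\medskip\noindent\textbf{H\"older continuity on $C$ alone is not enough:}
Let $C$ be the segment from $u=(1/32,1/2)$ to $e_2$, and consider the parameters $(4L,0)$ and $(3L,L/16)$. Both utilities are $(\lambda,\beta)$-H\"older on $C$, and both equal $L/8$ at $u$. Moving from $u$ to $e_2$ loses at least $L/16$ in utility and saves at most $L/32$ in price. So both buyers choose $u$ at every realistic price, and they have the same $g(p_1)$. No algorithm can tell them apart, yet their values for $e_2$ differ by $L/16=2\epsilon$.

\medskip\noindent\textbf{With $m=\mu_2$ the algorithm can lose $a^*$:}
Let $n=1$, $\gamma_1=\gamma_2=\gamma=10^{-5}$, $C=[0,\gamma]$, $\cP=[0,2]$, $E_0=[0,100]$ and $a^*=0$. Take $\beta=1/2$, $\lambda^2=2\gamma$, $\epsilon=16\gamma$ and $\mu=\mu_1=\mu_2=10^6$. Then $R=p_1=1$, $\tau=2\gamma$ and $T=50\mu$. At a price $p\ge1/2$ the buyer takes $4/(\mu p)^2<\gamma$. So, for the target $\gamma$, each of the first $T/2$ steps lowers the price by $1/T$. The quadratic terms of $\tilde g$ then total at least $\mu/(4T)=500\gamma$. The linear terms total at least $-\gamma$, and $g(p_1)\ge\gamma$. Hence $\tilde g\ge500\gamma$, and for either value of $h$ the first cut removes all $a<45$.

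\section{Conclusion}

The guarantee for \LU\ rests on two facts. Gradient descent over the price box estimates the value of any bundle to within $2\tau$, and cuts along wide directions cannot make an ellipsoid thin. With the constants \eqref{eq:constants}, these facts give the interaction bound of \cite{ST} on its whole parameter range.

\medskip\noindent\textbf{Future Work:}
Theorem~\ref{thm:cuts} does not depend on how the normals are chosen or how the values are estimated. An extension to noisy purchases therefore needs only a version of Theorem~\ref{thm:value} that holds with high probability.

\end{document}
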